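# Learning Random Strings from Honest Sequence-Alignment Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mastermind attack recovers a private string $Q$ from its longest-common-subsequence scores against strings fabricated for that purpose. We show that no fabrication is needed when $Q$ is random. Let $Q$ and the comparison strings be independent, each with a Poisson length of mean $N$ and uniform letters from a fixed alphabet. With high probability, polynomially many scores determine $Q$ exactly, and $N\log^{O(1)}N$ scores determine it up to $o(N)$ insertions and deletions. The second bound is within a polylogarithmic factor of the number of scores needed even by an attacker who chooses his strings adaptively. Both results are information-theoretic, and our decoders use exhaustive search. The proofs rest on a local test that certifies a substring of $Q$ from scores alone, and on new results about ties between optimal alignments of independent strings.

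## 1 Introduction

In *sequence-alignment Mastermind*, one player, Alice, holds a string $Q$ over an alphabet of $K$ letters. The other player, Bob, offers strings $V_1,V_2,\ldots$ and is told, for each of them, the length $a(Q,V_i)$ of a longest common subsequence (LCS) of $Q$ and $V_i$.

Goodrich [9] pointed out that this game is played whenever two parties compare genomic sequences through a cryptographic protocol that reveals only the score. He showed that Bob can learn a string of length $N$ in $O(NK)$ comparisons. This attack requires Bob to cheat by submitting artificial strings, which sets it apart from the honest-but-curious model of Du and Atallah [6].

This suggests a defense, which is to require Bob's strings to be genuine samples from the population. We ask whether the scores still give $Q$ away when Bob makes no choices at all.

### 1.1 Previous Related Work

For the straight-match score, which counts the positions where two strings agree, random guesses suffice. Erdős and Rényi [8] and Chvátal [4] showed that $O(N/\log N)$ of them identify a string over a fixed alphabet. Their arguments use the fact that the score is a sum of independent terms. The LCS score is instead a maximum over exponentially many alignments, and it is not evident that every letter of $Q$ has a noticeable influence on it.

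Known methods for alignment scores use designed strings. Skiena and Sundaram [16] and Afshar et al. [1] learn strings from adaptive subsequence queries. Ruth and Lladser [15] and Hu et al. [12] give nonadaptive families of $O(N^2)$ edit-distance queries for binary strings. Hu et al. [13] recently reduced this to $O(N)$, for LCS scores as well, using alternating prefixes followed by constant suffixes. An honest sample has exponentially small probability of having such a form.

Distances to random strings are used as features in machine learning [17], but, as noted in [13], that work does not address whether the features determine the string. The closest passive result we know is that of Angluin et al. [2]. They learn a word from uniform random strings labeled by whether they contain it as a subsequence. This needs strings about $K$ times as long as a typical hidden word, so that greedy matching governs the outcome. We know of no earlier recovery result for independent random strings of comparable lengths.

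Several of our tools have precedents. Local modification of an optimal path is a standard method in first-passage percolation [3]. Assembling a random string from its substrings comes from sequencing by hybridization [7]. Lemma 6 is a version of a block argument of Houdré and Matzinger [11]. Lemma 7 uses the idea that many ties would let resampling raise the score, which Hauser and Matzinger [10] applied to alignments with few gaps.

### 1.2 Attack Scenario

Fix $K\ge 2$. Let $\nu$ be the distribution of a string whose length is Poisson with mean $N$ and whose letters are independent and uniform:

$$\nu(v)=e^{-N}\frac{N^{|v|}}{|v|!}\,K^{-|v|}.$$

Alice's string $Q$ and Bob's strings $V_1,\ldots,V_m$ are independent samples from $\nu$, so their lengths are typically $N\pm O(\sqrt N)$. Bob sees his own strings and the scores $a(Q,V_i)$. For example, he could own a database of unrelated sequences, which Alice searches once. We place no limit on his running time.

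### 1.3 Our Results

We prove the following in this scenario, with probability tending to 1 as $N\to\infty$.

- After $N^{O(1)}$ comparisons, $Q$ is the unique shortest string consistent with the scores (Theorem 2).
- After $N\log^{O(1)}N$ comparisons, Bob can output a string within $o(N)$ insertions and deletions of $Q$ (Theorem 3).

We also record two simple limits (Theorem 1). Approximate recovery needs $\Omega(N/\log N)$ scores even if Bob cheats. Some exceptional strings need exponentially many honest comparisons to be identified exactly, so an assumption on $Q$ is necessary.

## 2 Alignments, Plantings, and Locks

Constants depend only on $K$, logarithms are natural, and *w.h.p.* means with probability $1-o(1)$. A substring is a contiguous occurrence, and $Q(i,i']$ consists of positions $i+1,\ldots,i'$ of $Q$. We write $X\preceq Y$ if $X$ is a subsequence of $Y$. The insertion-deletion distance is the metric

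$$d(X,Y)=|X|+|Y|-2a(X,Y).$$

It equals the difference in lengths exactly when one word is a subsequence of the other.

### 2.1 The Mean Score

We use McDiarmid's inequality [14]. If changing any one of $n$ independent letters changes $F$ by at most 1, then

$$\Pr[F-\mathbb EF\ge t]\le e^{-2t^2/n}.\tag{1}$$

For a fixed word $Y$ and a uniform word $U$ of length $n$, greedy embedding gives

$$\Pr[Y\preceq U]=\Pr[\mathrm{Bin}(n,1/K)\ge |Y|].\tag{2}$$

For a fixed word $Z$, let $h(Z,n)=\mathbb E\,a(Z,U)$. This is nondecreasing and 1-Lipschitz in $n$, and $h(Z,n)+h(Z',n')\le h(ZZ',n+n')$.

By superadditivity, there is a function $g$ on $[0,\infty)^2$ such that independent uniform words satisfy

$$\mathbb E\,a(X,Y)=g(|X|,|Y|)+o(|X|+|Y|).$$

It is symmetric, concave, homogeneous of degree one, and nondecreasing and 1-Lipschitz in each argument (see [5, 11]). Also, $g(x,y)\le\min(x,y)$.

We have $g(x,y)=x$ if and only if $y\ge Kx$. Sufficiency follows from (2). For necessity, apply (2) and a union bound to all subsequences of $X$ that omit a small constant fraction of its letters. By concavity, it follows that for $0\le y<y'$,

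$$g(z,y')-g(z,y)=y'-y\ \Rightarrow\ z\ge Ky',\qquad g(z,y')=g(z,y)\ \Rightarrow\ y\ge Kz.\tag{3}$$

Section 5 also uses the bound of Chvátal and Sankoff [5],

$$g(1,1)\ge \frac{2K^2}{K^3+2K-1}>\frac{2}{K+1}.\tag{4}$$

### 2.2 Tight Replacements

An *alignment* of $Q$ and $V$ is a lattice path from $(0,0)$ to $(|Q|,|V|)$. The point $(i,j)$ lies in *row* $i$ and *column* $j$. From it, the path may take a *$Q$-skip* $(1,0)$, a *$V$-skip* $(0,1)$, or, if $Q[i+1]=V[j+1]$, a *match* $(1,1)$. The cost is the number of skips, so optimal alignments have cost $d(Q,V)$.

A *segment* is a subpath. Its *contents* are the substrings of $Q$ and of $V$ that it spans, in that order. A segment of an optimal alignment is an optimal alignment of its contents. It is *mixed* if it has skips of both kinds, that is, if neither content is a subsequence of the other.

Let $V'$ arise from $V$ by replacing a substring $X$ with a word $X'$. We call this replacement *tight* for $Q$ if

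$$d(Q,V')=d(Q,V)-d(X,X').$$

Tightness depends on $Q$ only through the scores $a(Q,V)$ and $a(Q,V')$.

**Lemma 1.**

(a) *Suppose an optimal alignment of $Q$ and $V$ has a segment with contents $W,X$, and $d(X,X')+d(X',W)=d(X,W)$. Then the replacement is tight, and realigning only this segment gives an optimal alignment of $Q$ and $V'$.*

(b) *Suppose the replacement is tight, and an optimal alignment of $Q$ and $V'$ has a segment with contents $Z,X'$. Then $d(X,X')+d(X',Z)=d(X,Z)$, and realigning only this segment gives an optimal alignment of $Q$ and $V$.*

**Proof.** In (a), the new alignment costs $d(Q,V)-d(X,X')$, which is the least allowed by the triangle inequality. In (b),

$$d(Q,V)\le d(Q,V')-d(Z,X')+d(Z,X)\le d(Q,V')+d(X,X')=d(Q,V),$$

so equality holds throughout. ∎

The main example is $X'=W$, which we call *planting* the segment. It puts a copy of $W$ into $V$.

A substring of $V$ is *locked* for $Q$ if every optimal alignment matches all its letters to consecutive letters of $Q$. A locked word therefore occurs in $Q$. Locks can be recognized from scores.

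**Lemma 2.** *A substring of $V$ is locked for $Q$ if and only if deleting any one of its letters lowers the score, and inserting a letter between two of its letters never raises the score.*

**Proof.** A deletion preserves the score exactly when some optimal alignment skips the deleted letter. Some insertion at column $j$ raises the score exactly when some optimal alignment has a $Q$-skip in column $j$. ∎

Bob never performs these modifications. We use them to show that a wrong candidate for $Q$ gives the wrong score on a set of noticeable $\nu$-measure, which his samples will then hit.

### 2.3 Alignments That Avoid a Planted Copy

Fix a constant $0<\theta<1$ and a large integer $w$. Call a pair of words $(Z,Y)$ *regular* if

$$|a(Z,Y)-h(Z,|Y|)|\le\theta^2w.$$

If $Z$ is any fixed word and $Y$ is uniform of length $O(w)$, then by (1) the pair is irregular with probability $e^{-\Omega(w)}$.

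Call a length-$w$ substring $W$ of $Q$ *repetitive* if it has a substring $Y$, with $|Y|\ge\theta w$, that can be aligned with a substring of $Q$ starting within $w$ positions of the start of $Y$, at cost at most $|Y|/20$, without matching any position to itself.

A given substring of a uniform $Q$ is repetitive with probability $e^{-\Omega(w)}$. Indeed, for $|Y|=\ell$ there are at most $w^{O(1)}2^{0.36\ell}$ candidate paths, and each requires at least $0.95\ell$ equalities between letters. The matches form an increasing partial map without fixed points, so these equalities form a forest. They therefore all hold with probability at most $2^{-0.95\ell}$.

**Lemma 3.** *Let $Z$ and $W$ be substrings of $Q$, where $W$ has length $w$ and is not repetitive. Suppose $(Z',Y)$ is regular for all substrings $Z'$ of $Z$ and $Y$ of $W$ that do not overlap in $Q$. If an optimal alignment of $Z$ and $W$ matches fewer than $\theta w$ positions to themselves, then*

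$$a(Z,W)\le h(Z,w)+100\theta w.$$

**Proof.** Number both rows and columns by positions in $Q$. Call a point $(i,j)$ *near* if $|i-j|\le\theta w$.

Consider the segment from the first near point to the last, if there are any. Its contents are two substrings of $Q$ whose corresponding endpoints differ by at most $\theta w$, so it costs at most $2\theta w$. An optimal path follows the diagonal $i=j$ between any two visits to it. Hence this segment consists of fewer than $\theta w$ steps on the diagonal and at most two pieces without self-matches. Since $W$ is not repetitive, each piece spans at most $40\theta w$ columns. The segment thus has at most $81\theta w$ matches.

Cut the rest of the path into at most $5/\theta$ pieces of at most $\theta w/2$ columns each. On each piece, $i-j$ has constant sign and $|i-j|>\theta w-1$, so its contents $Z_k,Y_k$ do not overlap. The number of matches in these pieces is at most

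$$\sum_k\big(h(Z_k,|Y_k|)+\theta^2w\big)\le h(Z,w)+5\theta w.\qquad∎$$

Let $\sigma$ be a segment of an optimal alignment, with contents $W,X$ and $|W|=w$. We call $\sigma$ an *anchor* if, after it is planted, every optimal alignment matches at least $\theta w$ letters of the copy to their originals. By Lemma 1(b), this conclusion survives further tight replacements outside the copy.

If $\sigma$ is not an anchor, Lemma 1(b) gives a *witness*. This is a substring $Z$ of $Q$ with three properties:

- Some optimal alignment of $Q$ and $V$ has a segment with contents $Z,X$.
- Some optimal alignment of $Z$ and $W$ has fewer than $\theta w$ self-matches.
- We have $d(X,W)+d(W,Z)=d(X,Z)$, or equivalently,

$$a(Z,W)-a(Z,X)=w-a(W,X).\tag{5}$$

## 3 Limits of Honest Comparisons

**Theorem 1.**

(a) *There is an $\varepsilon>0$ such that any attacker, even an adaptive one, needs $\Omega(N/\log N)$ scores to output a string within distance $\varepsilon N$ of $Q\sim\nu$ with probability $1/2$.*

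(b) *Distinguishing $0^N$ from $0^{N+1}$ with constant advantage takes $e^{\Omega(N)}$ honest comparisons.*

**Proof.** For (a), fix the attacker's randomness. W.h.p. $0.9N\le|Q|\le2N$, and then $m$ scores lead to at most $(2N+1)^m$ outputs. For small $\varepsilon$, each output is within distance $\varepsilon N$ of at most $K^{N/2}$ such strings, each of probability at most $K^{-0.9N}$. So $(2N+1)^m=\Omega(K^{0.4N})$.

For (b), the two scores differ only if $V$ has more than $N$ zeros, and the number of zeros is Poisson with mean $N/K$. ∎

## 4 Exact Recovery from Honest Comparisons

We show that each logarithmic-length substring of a random $Q$ is locked in a random $V$ with probability $N^{-O(1)}$. Simply planting the substring may not lock it, because other optimal alignments may gain just as much from the copy. We rule out these alignments by first planting an anchor on each side.

### 4.1 Typical Pairs

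The constant $\theta$ will be fixed in Lemma 4. Let

$$M=(K+1)^2,\quad r=\lceil C_0\log N\rceil,\quad w=\lceil C_1\log N\rceil,\quad \Delta=C_2\sqrt{N\log N},$$

where the constants are large and $\theta w\ge r$. Call $(Q,V)$ *typical* if the following hold.

- **(T1)** Both lengths are within $\Delta$ of $N$.
- **(T2)** The substrings of length $r-1$ of $Q$ and $V$, taken together, are distinct words, and each contains all $K$ letters.
- **(T3)** Let $Y$ be a substring of one string and $Y'$ a substring of the other. If $Y\preceq Y'$, then $|Y'|\ge K|Y|-\Delta$. If $Y\not\preceq Y'$, then $|Y'|<K|Y|+\Delta$, and if also $|Y|\le Mw$, then $|Y'|<K|Y|+\theta w$.
- **(T4)** No length-$w$ substring of $Q$ is repetitive. Every substring $Z$ of $Q$ of length at most $Mw$ satisfies $|h(Z,n)-g(|Z|,n)|\le\theta w$ for all $n\le Mw$. Moreover, $(Z,Y)$ is regular for every $Y$ of length at most $Mw$ that is a substring of $V$, or a substring of $Q$ not overlapping $Z$.

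Independent samples from $\nu$ are typical w.h.p. This follows from Poisson tails, (1), (2), and the estimates of Section 2.3, by a union bound over polynomially many substrings. For (T2), note that two different substrings of length $r-1$ are equal with probability $K^{-(r-1)}$, even if they overlap.

**Lemma 4.** *If $\theta$ is small enough and $(Q,V)$ is typical, then every mixed segment of an optimal alignment that spans $w$ rows is an anchor.*

**Proof.** Let the contents be $W,X$, and suppose there is a witness $Z$. Put $x=|X|/w$ and $z=|Z|/w$. Since the segment is mixed, $d(X,W)>|x-1|w$. Therefore

$$d(X,Z)=d(X,W)+d(W,Z)>|x-z|w,$$

and neither of $X,Z$ is a subsequence of the other. Applying (T3) in turn to $W\not\preceq X$, $X\not\preceq Z$, and $Z\not\preceq X$ gives

$$x\le K+\theta,\qquad z\le Kx+\theta,\qquad x\le Kz+\theta.\tag{6}$$

In particular, $x,z\le M$. Now (5), (T4), and Lemma 3 give

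$$g(z,1)-g(z,x)\ge 1-g(1,x)-105\theta.\tag{7}$$

We claim that (6) and (7) have no solution with $x,z\ge0$ when $\theta=0$.

If $x<1$, the right side of (7) is at least $1-x$. Then (3) gives $z\ge K>Kx$, contradicting (6).

If $x\ge1$, the left side is at most 0 and the right side is at least 0. So $g(1,x)=1$, which gives $x\ge K$, and $g(z,1)=g(z,x)$. Then (3) gives $Kz\le1<x$, again contradicting (6).

By compactness, there is no solution for small $\theta>0$ either. We fix such a $\theta$. ∎

One skip of each kind is enough in Lemma 4. This lets us choose anchors so that the alignment between them is just a subsequence embedding.

### 4.2 Locking a Given Substring

**Lemma 5.** *Fix $Q$ such that $(Q,V)$ is typical with probability at least $1/2$ over $V\sim\nu$. For every substring $T=Q(i,i+r]$, the strings of length $N\pm O(\Delta)$ that contain a locked copy of $T$ have $\nu$-measure at least $N^{-O(1)}$.*

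**Proof.** Let $(Q,V)$ be typical, and let $\gamma$ be an optimal alignment. We turn $V$ into a string $V^*$ with a locked copy of $T$, and then bound the probability of each outcome.

*Choosing the anchors.* Let $\sigma_0$ be a segment of $\gamma$ whose $Q$-content is $T$. If $\sigma_0$ is mixed, let $\sigma=\sigma_0$. Otherwise, let $\sigma$ be a maximal unmixed segment containing $\sigma_0$. By (T2), every segment spanning $r$ rows has a skip. So, in the second case, $\sigma$ has skips of exactly one kind, and any step adjacent to $\sigma$ is a skip of the other kind.

Let $\sigma$ start in row $s\le i$. Let $\sigma_L$ be a segment of $\gamma$ that starts in row $s+r-w$ and ends at the last point of $\sigma$ in row $s+r$. In both cases $\sigma_L$ is mixed, so it is an anchor. If $s+r<w$, we instead let $\sigma_L$ start at $(0,0)$. Define $\sigma_R$ symmetrically at the other end of $\sigma$.

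Plant the union of $\sigma_L$, $\sigma_0$, and $\sigma_R$, which may overlap.

*Removing slack.* There may be a gap between $\sigma_L$ and $\sigma_0$, and another between $\sigma_0$ and $\sigma_R$. Gaps occur only when $\sigma$ is unmixed, and they lie inside $\sigma$. Let the left gap have contents $A,A'$. We replace $A'$ by a word $A''$ as follows.

- If $\sigma$ has only $V$-skips, then $A\preceq A'$. Let $A''$ be the shortest prefix of $A'$ that contains $A$ as a subsequence.
- If $\sigma$ has only $Q$-skips, then $A'\preceq A$. Embed $A'$ greedily in $A$. While at least $r$ letters of $A$ remain after the embedding, append a fresh uniform letter and embed it greedily, which is possible by (T2). Then append the remaining letters of $A$. The result $A''$ satisfies $A'\preceq A''\preceq A$, and its greedy embedding ends at the end of $A$.

Treat the right gap, with contents $B,B'$, in the mirror-image way to get $B''$. An absent gap has empty contents. All these replacements are tight by Lemma 1(a), in any order. Call the resulting string $V^*$.

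*The copy of $T$ is locked.* Let $\pi$ be an optimal alignment of $Q$ and $V^*$. We may regard $\sigma_L$ as planted first. Since $\theta w\ge r$, the anchor property shows that $\pi$ meets the diagonal joining this copy to its original in a row at most $s$. If $\sigma_L$ starts at $(0,0)$, this is automatic. The symmetric statement holds for $\sigma_R$.

Between these two meeting points, $\pi$ has contents

$$P\,A\,T\,B\,S\qquad\text{and}\qquad P\,A''\,T\,B''\,S$$

for some words $P$ and $S$. One content is a subsequence of the other, so $\pi$ embeds the shorter in the longer. By construction, the greedy embedding from the left reaches the beginning of $T$ in both words at the same time. The greedy embedding from the right does the same at the end of $T$. Every embedding therefore maps $T$ onto $T$, and the copy is locked.

*The length of $V^*$.* We claim that a segment of $\gamma$ spanning $y$ rows and $x$ columns satisfies

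$$x\le Ky+4\Delta\qquad\text{and}\qquad y\le Kx+4\Delta.\tag{8}$$

Suppose $x>Ky+4\Delta$. By (T3), the segment has no $Q$-skip. Extend it to a maximal segment without $Q$-skips. By (T3), each of the two extensions lowers $x-Ky$ by at most $\Delta$. By (T1) and (T3), $Q\not\preceq V$, so some $Q$-skip is adjacent to the extended segment. Adding it gives a segment with a $Q$-skip and $x-Ky>2\Delta-K\ge\Delta$, contradicting (T3). The second inequality is symmetric.

By (8), planting changes the length by $O(\Delta)$. For the first kind of gap, $|A'|\le K|A|+4\Delta$ and $|A''|\ge K|A|-\Delta$. For the second kind, $|A|\le K|A'|+4\Delta$, and embedding $A'$ uses up at least $K|A'|-\Delta$ letters of $A$. So each gap changes the length by at most $5\Delta$, and $|V^*|=N\pm O(\Delta)$.

*The probability of an outcome.* The string $V^*$ is a concatenation of $O(1)$ pieces. These are disjoint substrings of $V$, initial parts of two independent streams of fresh letters (one reversed), and substrings of $Q$ of total length $O(\log N)$.

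There are $N^{O(1)}$ possibilities for $|V|$ and for the sources, positions, and lengths of the pieces. For each possibility, the event $V^*=v$ prescribes at least $|v|-O(\log N)$ independent uniform letters. A Poisson variable of mean $N$ takes each integer value $N\pm O(\Delta)$ with probability at least $N^{-O(1)}$. Hence

$$\Pr[(Q,V)\text{ is typical and }V^*=v]\le N^{O(1)}K^{-|v|}\le N^{O(1)}\nu(v).$$

Summing over the possible outcomes $v$ proves the lemma. ∎

### 4.3 Eliminating Wrong Candidates

W.h.p., $Q$ satisfies the hypothesis of Lemma 5. Fix such a $Q$, and let $Q'\ne Q$ be any string with $|Q'|\le|Q|$.

Some length-$r$ substring $T$ of $Q$ does not occur in $Q'$. Otherwise, since these substrings are distinct, they would be exactly the length-$r$ substrings of $Q'$, each occurring once. By (T2), their overlaps of length $r-1$ would then force their order, giving $Q'=Q$.

Let $D=\{v: a(Q,v)\ne a(Q',v)\}$. A copy of $T$ cannot be locked for $Q'$. By Lemma 2, every string counted in Lemma 5 is therefore within distance 1 of $D$. A string of length $N\pm O(\Delta)$ has $O(N)$ neighbors at distance 1, and their probabilities are within a constant factor of its own. Thus $\nu(D)\ge N^{-C}$ for a constant $C$.

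There are at most $2K^{2N}$ candidates $Q'$, and each survives $m$ comparisons with probability at most $\exp(-mN^{-C})$. A union bound gives the following.

**Theorem 2.** *For every $K\ge2$ there is a constant $C$ such that w.h.p. over $Q\sim\nu$, every $Q'\ne Q$ with $|Q'|\le|Q|$ satisfies*

$$\Pr_{V\sim\nu}[a(Q,V)\ne a(Q',V)]\ge N^{-C}.$$

*Consequently, if $Q,V_1,\ldots,V_m$ are independent samples from $\nu$ and $m\ge N^{C+2}$, then w.h.p. $Q$ is the unique shortest string consistent with the scores $a(Q,V_i)$.*

## 5 Approximate Recovery from Nearly Linearly Many Comparisons

Planting $w$ letters costs a factor $e^{O(w)}$ in probability. Section 4 needed $w=\Theta(\log N)$, in part because a witness could lie anywhere in $Q$. We now show that in most columns the optimal alignments visit only polylogarithmically many rows. This lets us take $w=\Theta(\log\log N)$ almost everywhere.

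In this section, $Q$ and $V$ are independent samples from $\nu$, and $\gamma$ is an optimal alignment chosen by a fixed rule.

### 5.1 Ordinary Segments

**Lemma 6.** *There is a constant $\kappa>0$ with the following property. Let $n\to\infty$ with $n\le\log^5N$, and fix a family of disjoint intervals of length $n$ in $[1,N]$. Cut $\gamma$ at its first point in each column that bounds one of them. W.h.p., all but $o(N/n)$ of the intervals are **ordinary**, meaning that the corresponding segment exists and its contents $Z,X$ satisfy*

$$\tfrac1K+\kappa\le \tfrac{|Z|}{n}\le K-\kappa,\qquad a(Z,X)=g(|Z|,n)+o(n),$$

$$h(Z,n')=g(|Z|,n')+o(n)\quad\text{for all }n'\le2n.$$

*The same holds with the roles of $Q$ and $V$ exchanged.*

**Proof.** Condition on the two lengths, which are $N+o(N)$ w.h.p. The intervals and the gaps between them cut $V$ into $O(N/n)$ pieces $X_k$. There are $e^{o(N)}$ ways to cut $Q$ into corresponding pieces $Z_k$. For a fixed cutting, let

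$$F=\sum_k\Big(|a(Z_k,X_k)-g(|Z_k|,|X_k|)|+\max_{n'\le2n}|h(Z_k,n')-g(|Z_k|,n')|\Big).$$

By (1) and the definition of $g$, the $k$th term has mean $o(|Z_k|+|X_k|+n)$, so $\mathbb EF=o(N)$. Changing one letter changes $F$ by at most 2. By (1) and a union bound, w.h.p. $F=o(N)$ for all cuttings, including the one made by $\gamma$. This gives the estimates for $a$ and $h$ on all but $o(N/n)$ intervals.

Let $\psi(z,x)=g(1,1)(z+x)/2-g(z,x)$, which is nonnegative by symmetry and concavity. For the cutting made by $\gamma$, w.h.p.

$$\sum_k a(Z_k,X_k)=a(Q,V)=g(1,1)N+o(N),$$

so $\sum_k\psi(|Z_k|,|X_k|)=o(N)$. The convex function $\psi(\cdot,1)$ vanishes at 1 and, by (4), is positive at $1/K$ and at $K$. For small $\kappa$, it is therefore bounded away from zero outside $[1/K+\kappa,K-\kappa]$. So only $o(N/n)$ intervals violate the bounds on $|Z|$. ∎

### 5.2 Bounding the Ties

Let $b=4\lceil\log\log\log N\rceil$, let $B$ be the least multiple of $b$ that is at least $\log^4N$, and let $L=\lceil\log N\rceil$. Divide $V$ into *strips* of length $B$, and each strip into *blocks* of length $b$. A *crossing* of a strip or block is a segment of any optimal alignment that has this strip or block as its $V$-content.

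Call a strip *narrow* if there are at most $L$ substrings of $Q$, each of length at most $6KB$, such that the $Q$-content of every crossing lies inside one of them. We call these substrings the *zones* of the strip.

**Lemma 7.** *W.h.p., all but $o(N/B)$ strips are narrow.*

**Proof.** We show that a crossing of a typical block must begin with a word from a sparse set. Many disjoint crossings of a strip would then make $Q$ compressible.

*Resampling a block.* Let $X$ be a block. Let $f(U)$ be the score after $X$ is replaced by $U$, and let $\bar f(n)$ be the mean of $f$ over words of length $n$. If a crossing has $Q$-content $Z$, then realigning only that crossing shows that

$$f(U)\ge f(X)-a(Z,X)+a(Z,U).\tag{9}$$

For a small constant $c>0$, call the block *balanced* if

$$\bar f(\tfrac54b)\le f(X)+\tfrac b4-cb,\qquad \bar f(\tfrac34b)\le f(X)-cb,\qquad \bar f(b)\le f(X)+cb,\tag{10}$$

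and $h(X,n)\le\min(n,b)-3cb$ whenever $\frac34b\le n\le\frac54b$.

We claim that the expected fraction of unbalanced blocks is $o(1)$. By (1), w.h.p. $f(X)=\bar f(b)+o(b)$ and $h(X,n)=g(b,n)+o(b)$ for all $n\le2b$. This gives the last two conditions, since $[\frac34,\frac54]\subset(\frac1K,K)$.

For the first two, we may ignore blocks beyond column $N-N^{2/3}$. Replace $X$ by a uniform word $U$ of length $n\in\{\frac34b,\frac54b\}$. The law of the new string is within $o(1)$ of $\nu$ in total variation, since its length is shifted by $o(\sqrt N)$. Apply Lemma 6 separately to the intervals of length $n$ that start at odd and at even blocks. It shows that the interval holding $U$ is ordinary in the new string with probability $1-o(1)$, on average over blocks.

In that event, let $z$ be the number of rows of its segment. Realigning this segment with a uniform word of length $b$ gives

$$\bar f(b)\ge f(U)-g(z,n)+g(z,b)-o(b).$$

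Also, w.h.p. $f(U)=\bar f(n)+o(b)$. Since $z/n\in[1/K+\kappa,K-\kappa]$, (3) and compactness give

$$g(z,\tfrac54b)-g(z,b)\le \tfrac b4-2cb\quad\text{or}\quad g(z,b)-g(z,\tfrac34b)\ge2cb,$$

according to the value of $n$. This proves the claim.

The same argument applies with $B$ in place of $b$. So w.h.p. all but $o(N/B)$ strips are balanced at scale $B$ and have at least half their blocks balanced. We show that, w.h.p., all such strips are narrow.

*Lengths of crossings.* For a crossing of a balanced block, averaging (9) and using (10) gives

$$h(Z,\tfrac34b)\le|Z|-cb,\qquad h(Z,\tfrac54b)\le\tfrac54b-cb.$$

The first inequality shows that the crossing spans at least $cb$ rows. The second, at scale $B$, shows that a crossing of a balanced strip spans fewer than $2KB$ rows. Indeed, by (1), w.h.p. every substring $Z$ of $Q$ of length $2KB$ has $h(Z,\frac54B)=\frac54B-o(B)$.

*Crossings begin with rare words.* Suppose a crossing of a balanced block has $Q$-content $Z=Q(i,i+z]$, and $i+2b\le|Q|$. Let $Y=Q(i,i+2b]$, and let $Y_n$ be its prefix of length $n$, so that $a(Z,Y_n)=\min(z,n)$. By (9) and the definition of a balanced block:

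- If $z\ge\frac54b$, then $f(Y_{5b/4})\ge\bar f(\frac54b)+cb$.
- If $z\le\frac34b$, then $f(Y_{3b/4})\ge\bar f(\frac34b)+cb$.
- Otherwise, either $a(X,Y_z)\ge h(X,z)+cb$ or $f(Y_b)\ge\bar f(b)+cb$.

For fixed $Q$ and $V$, (1) shows that only a fraction $e^{-\Omega(b)}$ of all words of length $2b$ have a prefix with one of these deviations. So each balanced block has a set of words, of density $e^{-\Omega(b)}$, that contains $Y$ for all such crossings.

*Counting.* Let $k=\lfloor cB/(8b)\rfloor$. Follow a crossing of the strip, and select every $\lceil2/c\rceil$th balanced block. The rows at which the crossing enters the selected blocks are at least $2b$ apart. Its $Q$-content thus contains $k$ disjoint words of length $2b$ that belong, in order, to the sparse sets of $k$ different blocks.

Suppose that $L$ crossings have disjoint $Q$-contents. We bound the probability that the first $2N$ letters of $Q$ contain any configuration of this kind, for any choice of sparse sets.

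There are at most $2^{K^{2b}B/b}=e^{o(LB)}$ choices of the sets. For each crossing, the number of choices of its starting row, the positions of its words, and their blocks is at most

$$(2N+1)\binom{2KB}{k}2^{B/b}=e^{o(B)}.$$

For fixed choices, the $Lk$ words are independent, and they all lie in their sets with probability $e^{-\Omega(bkL)}=e^{-\Omega(LB)}$. So w.h.p. no such configuration exists.

A maximal family of crossings with disjoint $Q$-contents therefore has fewer than $L$ members. Every other crossing overlaps one of them. Extending their $Q$-contents by $2KB$ on each side gives the zones. ∎

### 5.3 Short Anchors

Now let $w=\lceil C_3\log\log N\rceil$. Cut $Q$ into consecutive words $W_t$ of length $w$, ignoring a remainder. Cut $\gamma$ into corresponding segments $\sigma_t$ with contents $W_t,X_t$. By Lemma 6, w.h.p. all but $o(N/w)$ of these segments are ordinary. For a constant $c'>0$, ordinary segments satisfy

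$$w/K\le|X_t|\le Kw,\qquad a(W_t,X_t)\le\min(w,|X_t|)-c'w.\tag{11}$$

We use the definitions of Section 2.3 with this $w$ and with $\theta=c'/200$, and we take $C_3$ large.

**Lemma 8.** *W.h.p., all but $o(N/w)$ of the segments $\sigma_t$ are anchors.*

**Proof.** By Lemma 7 and (11), all but $o(N/w)$ segments are ordinary and lie inside a narrow strip. Any witness $Z$ for such a segment lies in a zone of that strip. By (5) and (11),

$$a(Z,W_t)-a(Z,X_t)\ge\max(0,w-|X_t|)+c'w.$$

If Lemma 3 applies and $(Z,X_t)$ is regular, then the left side is at most

$$h(Z,w)-h(Z,|X_t|)+101\theta w\le\max(0,w-|X_t|)+101\theta w,$$

a contradiction. It remains to count the indices for which these hypotheses can fail.

First discard $t$ if $W_t$ is repetitive, or if $(Z',Y)$ is irregular for a substring $Y$ of $W_t$ and a nonoverlapping substring $Z'$ of $Q$ lying within $12KB$ positions of $W_t$. For each $t$, this has probability $O(B^2w^2)e^{-\Omega(w)}=o(1)$. This handles all zones that overlap the zone used by $\gamma$.

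Say that a word $U$ *clashes* with a word $I$ if $(Z',Y)$ is irregular for some substrings $Z'$ of $I$ and $Y$ of $U$. If $I$ is fixed with $|I|\le6KB$, and $U$ is uniform with $|U|\le2Kw$, a clash has probability at most $B^{-2}$.

Fix disjoint substrings $I,I'$ of $Q$ of length at most $6KB$. Given $I$, the words $W_t$ inside $I'$ are independent. So $L$ of them clash with $I$ with probability at most $(6K/B)^L=N^{-\omega(1)}$, and w.h.p. this happens for no pair $I,I'$.

Similarly, cover each strip by two families of disjoint intervals of length at most $2Kw$, so that every substring of length at most $Kw$ lies in one interval. W.h.p., for every strip and every $I$, fewer than $2L$ of these intervals clash with $I$. Each interval contains $O(1)$ of the ordinary $X_t$.

Summing over its zones, each narrow strip loses $O(L^2)=o(B/w)$ indices to clashes. ∎

### 5.4 Reconstructing the String

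Bob draws $\hat Q$ from $\nu$ conditioned on agreeing with all $m$ observed scores. This is a sample from the posterior distribution of $Q$, so its unconditional law is also $\nu$.

Let $\delta=\log^{-C_4}N$ for a large constant $C_4$, and suppose $m\ge3N(\log K)/\delta$. Let

$$D=\{v:a(Q,v)\ne a(\hat Q,v)\}.$$

A union bound over all strings of length at most $2N$ shows that $\nu(D)\le\delta$ w.h.p. For the analysis, take $V\sim\nu$ independent of $(Q,\hat Q)$. The preceding lemmas apply to both $(Q,V)$ and $(\hat Q,V)$. We keep the segments $\sigma_t$ of the first pair, and let $j_t$ be the starting column of $\sigma_t$.

*Local changes rarely land in $D$.* Fix $Q,\hat Q$ with $\nu(D)\le\delta$, and fix columns $j,j'$, possibly equal. Consider all ways of rewriting $O(w)$ letters around each of these columns, changing the length by $O(w)$. Each string has $e^{O(w)}$ preimages under these changes. For lengths $\Theta(N)$, each change alters $\nu$ by a factor of at most $e^{O(w)}$. Hence

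$$\Pr\big[N/2\le|V|\le2N\text{ and some such change takes }V\text{ into }D\big]\le e^{O(w)}\delta.\tag{12}$$

We choose $C_4$ so that the right side is at most $\log^{-3}N$.

*Locating the words in $\hat Q$.* In a strip that is narrow for $(\hat Q,V)$, call a word of length $w$ *ambiguous* if it has two different occurrences in $\hat Q$, each inside a zone.

W.h.p., no two substrings of $\hat Q$ of length at most $6KB$ together contain more than $wL$ such repeated words. Otherwise we could choose $L$ disjoint occurrences, each copying an earlier one. For a given pair of substrings, this has probability at most $((12KB)^2K^{-w})^L=N^{-\omega(1)}$. So each narrow strip has $O(wL^3)=o(B/w)$ ambiguous words.

Let $V^t$ be the result of planting $\sigma_{t-1}\sigma_t\sigma_{t+1}$. Call $t$ *certified* if the following hold.

1. These three segments are ordinary and lie in one strip, which is narrow for both $(Q,V)$ and $(\hat Q,V)$.
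2. The segments $\sigma_{t-1}$ and $\sigma_{t+1}$ are anchors.
3. The word $W_t$ is not ambiguous in this strip.
4. The set $D$ contains neither $V$, nor $V^t$, nor any string obtained from $V^t$ by one insertion or deletion in the copy of $W_t$.

W.h.p., all but $o(N/w)$ indices are certified. Conditions 1 and 2 follow from Lemmas 6–8. For condition 3, note that a given $W_t$ equals another $W_{t'}$ within $6KB$ positions with probability $o(1)$. After discarding these indices, each ambiguous word excludes at most one index in its strip. Condition 4 follows by summing (12) over columns, since ordinary segments have distinct starting columns.

Let $t$ be certified. Every optimal alignment of $Q$ and $V^t$ meets the planted diagonal in both anchors, so it follows that diagonal between them. The copy of $W_t$ is therefore locked for $Q$. By condition 4 and Lemma 2, it is also locked for $\hat Q$.

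By condition 4, the replacement that turns $V$ into $V^t$ is tight for $\hat Q$. Lemma 1(b) then shows that any occurrence of $W_t$ in $\hat Q$ to which the copy is optimally matched lies in a zone. By condition 3, this occurrence is the same for all optimal alignments. Let $\varphi(t)$ be its starting row.

*Ordering the words.* For certified $t<t'$, let $V^{t,t'}$ be the result of planting both triples. Say that $t$ and $t'$ *conflict* if $V^{t,t'}\in D$.

Suppose they do not conflict. The string $V^{t,t'}$ arises from $V^t$ by planting one segment outside the copy of $W_t$. This replacement is tight for $Q$, and hence for $\hat Q$. The same holds with $t$ and $t'$ exchanged. By Lemma 1(b), an optimal alignment of $\hat Q$ and $V^{t,t'}$ matches the two copies at $\varphi(t)$ and $\varphi(t')$. Therefore

$$\varphi(t')\ge\varphi(t)+w.\tag{13}$$

Let $x_t=|X_t|/(w\log N)$, plus 1 if $t$ is not certified. W.h.p., $\sum_tx_t=o(N/w)$. Call a certified index $t$ *stable* if

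$$x_t+\cdots+x_{t+\ell-1}\le \frac\ell2\ \text{ for every }\ell\ge1,\qquad \sum_{s\text{ conflicting with }t}\frac1{|j_s-j_t|}\le\frac1{4w\log N},$$

where terms past the last index are zero.

At most $2\sum_t x_t$ indices violate the first condition, as we see by covering them from left to right with disjoint violating intervals. By (12), the second sum, totaled over all certified $t$, has expectation $O(N/\log^2N)$ on the event that $\nu(D)\le\delta$ and $N/2\le|V|\le2N$. By Markov's inequality, w.h.p. only $o(N/w)$ indices violate the second condition.

Let $t<t'$ be stable, and put $\ell=t'-t$. By the first condition, at least $\ell/2$ indices in $[t,t')$ are certified, and $j_{t'}-j_t\le\frac12\ell w\log N$. By the second condition, at most $\ell/8$ of these indices conflict with $t$, and at most $\ell/8$ conflict with $t'$. So some certified $s\in[t,t')$, possibly $t$ itself, conflicts with neither. By (13),

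$$\varphi(t)\le\varphi(s)\le\varphi(t')-w.$$

The words $W_t$ with stable $t$ thus occur in $\hat Q$ disjointly and in order. Hence $a(Q,\hat Q)\ge N-o(N)$, while both strings have length $N+o(N)$. This proves the following.

**Theorem 3.** *For every $K\ge2$ there is a constant $C$ with the following property. Let $Q,V_1,\ldots,V_m$ be independent samples from $\nu$, with $m\ge N\log^CN$. Let $\hat Q$ be drawn from $\nu$ conditioned on $a(\hat Q,V_i)=a(Q,V_i)$ for all $i$. Then w.h.p. $d(Q,\hat Q)=o(N)$.*

## 6 Discussion and Future Directions

For independent uniform strings with Poisson lengths, forcing Bob to use genuine samples does not keep $Q$ out of the scores. Polynomially many comparisons determine it exactly. For recovering all but a vanishing fraction of $Q$, cheating saves at most a polylogarithmic factor in the number of comparisons.

Any protection that remains in this model is computational. Goodrich [9] studied the worst-case complexity of deciding whether a list of alignment scores is satisfiable. Our results single out the average case in which the scores come from a random string and random guesses. We do not know whether these instances can be solved in polynomial time.

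Other questions also remain open. Our exponents are large, and it is possible that $O(N/\log N)$ honest comparisons suffice even for exact recovery. The proofs use the small variation in the lengths of Bob's strings, so they do not cover guesses of length exactly $N$. They also do not cover scores with unit-cost substitutions or affine gap penalties. Finally, real mitochondrial sequences are close to a common reference and far from independent uniform strings. It would be useful to know which such populations reveal their members through honest comparisons.
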